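\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,latexsym,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\qed{\hfill$\Diamond$\par\medskip}
\def\expect{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\proof{\noindent{\bf Proof:} }
\def\eqdef{\triangleq}
\def\R{{\cal R}}
\def\C{{\cal C}}
\def\Plow{\underline{P}}
\def\Pws{P_{\rm WS}}
\def\Plru{P_{\rm LRU}}

\begin{document}

\title{\Large A Universal $e^{\gamma}$ Bound for Recency-Based Caching,
Averaged over Cache Sizes, in the Presence of Reversibly Modulated Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-Recently-Used (LRU) caching is known to be asymptotically within a
factor $e^{\gamma}\approx 1.78$ of optimal when popularities follow Zipf's
law and correlation dies out on the time scale of the cache. We show that,
on average over cache sizes, this constant needs neither assumption. Let
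equally sized documents have arbitrary popularities, and let their requests
be driven by reversible Markov processes running at arbitrary speeds. If
the cache size is exponentially distributed, with any mean, then the
expected ratio of the optimal online fault probability to that of the
working-set rule (the timer version of LRU) is at least $e^{-\gamma}$. The
constant is best possible. For LRU itself the bound holds as the mean size
grows, provided that the documents form independent groups of bounded size
and the fault probability at size $x$ is $e^{-o(\sqrt x)}$. The proofs rest
on a new lower bound for all online policies under reversible modulation.
For Zipf popularities it also shows that static frequency caching is
asymptotically optimal among policies of the same mean size if and only if
the correlation leaves the mean working-set size asymptotically unchanged.

\vspace{12pt}\noindent{\bf Keywords:} Web caching, cache fault probability,
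least-recently-used caching, working set, reversible Markov processes,
Dirichlet principle, long-range dependence
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many deployed caches decide what to keep by recency. The
Least-Recently-Used (LRU) rule holds the last $x$ distinct documents
requested. The working-set rule \cite{DS72}, known on the Web as
time-to-live caching with reset, holds those requested in the last $t$ time
units. Neither rule knows the popularities of the documents or the
correlation among the requests. A basic question of cache design is how
much is lost relative to an online policy that knows both.

The benchmark is understood for independent requests, where it is optimal
to store the most popular documents permanently (Chapter~6 of
\cite{CD73}). This is {\it static frequency caching}. For Zipf popularities
$q_i\sim c/i^{\alpha}$, $\alpha>1$, Jelenkovi\'c \cite{J99} proved that the
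ratio of the LRU fault probability to the static one tends, as the cache
grows, to
\begin{equation}
\label{eq:K}
K(\alpha)\eqdef\left(1-\frac1\alpha\right)
\left[\Gamma\left(1-\frac1\alpha\right)\right]^{\alpha}.
\end{equation}
This function increases to $e^{\gamma}\approx1.78$ as $\alpha\to\infty$,
where $\gamma$ is Euler's constant. Jelenkovi\'c and Radovanovi\'c showed
that a fixed finite-state semi-Markov modulation changes neither the LRU
asymptotics \cite{JR04} nor those of the optimal policy \cite{JR09}. The
factor $1.78$ thus extends to correlated requests.

This conclusion of \cite{JR09}, which is our starting point, has two
restrictions. The popularities must have a prescribed tail. Also, the
modulation is held fixed while the cache grows, so it averages out during
the time that a document spends in the cache. For slower modulation the
insensitivity of LRU can fail (cf.\ \cite{JRS06}), and the static rule need
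not be a valid benchmark.

Other comparisons of LRU with an optimal policy are of a different kind.
For independent requests, the ratio at a single cache size is not bounded
by any constant \cite{FW74}. Kumar, Levin, Naor and Panigrahi \cite{KLNP26}
recently bounded it, even against the offline optimum, by the order of the
cube of an entropy parameter of the popularities. Chung, Hajela and Seymour
\cite{CHS88} proved, also for independent requests, that the {\it sums} of
the LRU and static fault probabilities over all cache sizes differ by at
most the factor $\pi/2=K(2)$. For arbitrary request sequences, Young
\cite{Y02} proved that at most cache sizes LRU has a fault rate below
$\delta$ or is $O(\log(1/\delta))$-competitive. The idea of judging a rule
over a range of sizes comes from that work. For correlated requests, there
are also policies that use the request law and come within a constant
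factor of the online optimum \cite{KPR00,LPR99,PV25}, and optimal policies
have been characterized for independent renewal streams \cite{FRP18,CFP24}.
To our knowledge, $e^{\gamma}$ has not been shown to bound the loss of
recency-based caching for general popularities, or under correlation that
persists on the time scale of the cache.

Our main result, Theorem~\ref{th:main} of Section~\ref{sec:main}, removes
both restrictions for the reversibly modulated requests of
Section~\ref{sec:model}. Define the {\it efficiency} of a rule as the
optimal online fault probability divided by the fault probability of the
rule. We prove that the efficiency of the working-set rule, averaged over
an exponentially distributed cache size, is at least $e^{-\gamma}$. The
bound is sharp and non-asymptotic. It holds for all popularities and all
speeds of modulation, even against policies that observe the modulating
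processes. For LRU it holds with an explicit error term when the documents
form independent groups of bounded size.

The main tool is Theorem~\ref{th:lower}, which bounds the performance of
every online policy in terms of the mean number of distinct requests in a
window. Section~\ref{sec:concl} draws two more consequences for reversibly
modulated requests. When the fault probabilities vary regularly, the bound
$K(\alpha)$ holds asymptotically without averaging. For Zipf popularities,
we find exactly when the static rule is asymptotically optimal for its mean
size. That section also shows that the averaging, the reversibility and,
for LRU, the independence of the groups cannot simply be dropped. Technical
lemmas are proved in Section~\ref{sec:proofs}.

\section{Modeling dependency on arbitrary time scales}
\label{sec:model}

Requests form a stationary simple point process of unit rate on the real
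line. Each is marked with a document from a finite or countable set.
Document $i$ is requested at rate $q_i>0$, where $q_1\ge q_2\ge\dots$ and
$\sum_iq_i=1$. Let $\R(t,u)$ be the set of documents requested in $(t,u]$.
The information available at time $t$ is described by a filtration
$\{{\cal F}_t\}$, which includes the requests up to that time.

We call the requests {\it reversibly modulated} if each document $i$ has
the following two objects. The first is a stationary, measurable, adapted
process $J^{(i)}$ with marginal law $\mu_i$. The second is a strongly
continuous semigroup $\{G^{(i)}_s\}$ of {\it self-adjoint} operators on
$L^2(\mu_i)$. They must satisfy, for all $t$, all $s\ge0$ and all bounded
measurable $g$,
\begin{equation}
\label{eq:model}
\expect\left[g(J^{(i)}_{t+s})\,1[i\notin\R(t,t+s)]\;\middle|\;{\cal F}_t\right]
=(G^{(i)}_sg)(J^{(i)}_t).
\end{equation}
Nothing more is assumed about the dependence between documents. In
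particular, the processes $J^{(i)}$ may all coincide, or be independent.
The definition covers the following models.

(a) {\it Markov modulation.} Let $J$ be a stationary reversible Markov jump
process on any state space. Given $J$, let the documents be requested as
independent Poisson processes with intensities $q_i^{(J_t)}$. Then
(\ref{eq:model}) holds with
\[
(G^{(i)}_sg)(j)=\expect\left[g(J_s)\exp\Big(-\int_0^sq_i^{(J_u)}du\Big)
\;\middle|\;J_0=j\right],
\]
which is self-adjoint by time reversal. A single state gives independent
requests.

(b) {\it Semi-Markov modulation.} Let the embedded chain be reversible. Let
the holding time in each state be a mixture of exponentials with finite
mean, independent of the next state. Adding the current exponential rate to
the state gives a Markov process in detailed balance, so (a) applies. The
Pareto tail $(1+t)^{-a}$ is such a mixture, and $1<a<2$ produces long-range
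dependence.

(c) {\it Individual dynamics.} Each document, or group of documents, may
have its own independent modulation of type (a) or (b), on its own time
scale. On-off sources are an example. Documents may also be requested by
independent renewal processes whose gaps are mixtures of exponentials. Then
$J^{(i)}$ is the rate of the current gap, and
$(G^{(i)}_sg)(z)=e^{-zs}g(z)$.

By (\ref{eq:model}) the operators are contractions, so
$G^{(i)}_s=e^{-sH_i}$ for a nonnegative self-adjoint operator $H_i$. Let
$\nu_i$ be the spectral measure of $H_i$ at the constant function $1$. It
is a probability measure on $[0,\infty)$. Put $\nu\eqdef\sum_i\nu_i$ and
\[
d_i(t)\eqdef\Pr[i\in\R(0,t)],\qquad
D(t)\eqdef\expect|\R(0,t)|=\sum_id_i(t),\qquad
D_0(t)\eqdef\sum_i(1-e^{-q_it}).
\]
Thus $D$ is the mean working-set size, and $D_0$ is its value for
independent requests with the same popularities. Throughout, $a\sim b$,
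$a\gtrsim b$ and $a\lesssim b$ mean $\lim a/b=1$, $\liminf a/b\ge1$ and
$\limsup a/b\le1$, respectively.

The first lemma collects standard consequences of the complete monotonicity
of passage times in reversible processes \cite{K79}.

\begin{lemma}
\label{lem:D}
For reversibly modulated requests the following hold.

(i) $d_i(t)=\int(1-e^{-zt})\nu_i(dz)$, and $d_i'(t)$ is the rate of those
requests for $i$ that come more than $t$ after the previous request for
$i$. The function $D'$ is continuous, positive and decreasing, with
$D'(0)=1$ and $D'(\infty)=0$. Moreover, $D\le D_0$.

(ii) For every $n>0$ there is a random variable $\kappa\ge0$ such that
$e^{-D(t)/n}=\expect e^{-\kappa t}$ for all $t\ge0$.
\end{lemma}
\proof See Section~\ref{sec:proofs}. \qed

\section{Caching policies and the efficiency of recency}
\label{sec:main}

All documents have unit size. An {\it online policy} $\pi$ is a measurable
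adapted process $\{\C_t,t\ge0\}$ of finite sets of documents such that
\begin{equation}
\label{eq:demand}
\C_u\subset\C_t\cup\R(t,u),\qquad t<u.
\end{equation}
Hence a document can be admitted only when it is requested. Admission is
optional, and eviction is allowed at any time. The policy may use the law
of the requests and the past of the modulating processes. A request is a
fault if the document is absent just before it. With $F(T)$ the number of
faults in $(0,T]$, define the fault probability and the mean size of $\pi$
by
\[
P(\pi)\eqdef\limsup_{T\to\infty}\frac{\expect F(T)}{T},\qquad
S(\pi)\eqdef\limsup_{T\to\infty}\frac1T\int_0^T\expect|\C_t|\,dt .
\]
For real $x\ge0$ we use two benchmarks,
\[
P^*(x)\eqdef\inf\{P(\pi):|\C_t|\le x\text{ for all }t\},\qquad
\Plow(x)\eqdef\inf\{P(\pi):S(\pi)\le x\}.
\]
Clearly $\Plow\le P^*$. As in the optimization of timers \cite{FRP18}, it
helps to put a price $\theta>0$ on space. Let
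$V(\theta)\eqdef\inf_\pi\{P(\pi)+\theta S(\pi)\}$. This function is
nondecreasing, it is at most $1$, and
\begin{equation}
\label{eq:dual}
V(\theta)=\inf_{x\ge0}\{\Plow(x)+\theta x\}.
\end{equation}
The static rule has fault probability $P_s(x)\eqdef\sum_{i>x}q_i$. Storing
the documents with $q_i>\theta$ shows that
$V(\theta)\le V_s(\theta)\eqdef\sum_i\min(q_i,\theta)$.

The working-set rule with timer $t$ is $\C_u=\R(u-t,u)$. By
Lemma~\ref{lem:D}, its mean size is $D(t)$ and its fault probability is
$D'(t)$. We index it by its mean size:
\[
\Pws(D(t))\eqdef D'(t).
\]
Set $\Pws(x)=1$ for $x<0$ and $\Pws(x)=0$ for $x\ge D(\infty)$, so that
$\Pws$ is continuous and nonincreasing. We have $\Plow\le\Pws$, and we
read $\Plow(x)/\Pws(x)$ as $1$ when both vanish.

Let $\Plru(x)$ be the stationary fault probability of LRU with
$\lfloor x\rfloor$ slots. We say that the documents form {\it independent
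groups of size at most $b$} if they can be partitioned into sets of at most
$b$ documents whose request processes are mutually independent. In that
case LRU is controlled by the working-set rule. The next lemma is a
one-sided form of the characteristic time approximation
\cite{F77,CTW02,JNT18}.

\begin{lemma}
\label{lem:lru}
Suppose that the requests are reversibly modulated and the documents form
independent groups of size at most $b$. If $\xi$ is exponential with mean
one, then for all $x>0$,
\[
\Plru(x)\le\expect\left[\Pws\big(x-b-\sqrt{2bx\xi}\,\big)\right].
\]
\end{lemma}

The constant $e^\gamma$ will enter through a known inequality for the
digamma function \cite{EGP00}.

\begin{lemma}
\label{lem:psi}
For every $w\ge0$,
\[
\int_0^\infty\frac{1-e^{-wu}}{e^u-1}\,du\le\log(1+e^{\gamma}w).
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs}. We now come to the
lower bound on all online policies.

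\begin{theorem}
\label{th:lower}
For reversibly modulated requests and every $r>0$,
\begin{equation}
\label{eq:lower}
\int_0^\infty V(\theta)\frac{2r}{(r+\theta)^3}\,d\theta\ \ge\
\int\frac{z}{z+r}\,\nu(dz)\ =\ \int_0^\infty re^{-rt}D(t)\,dt .
\end{equation}
\end{theorem}

\noindent{\bf Remarks:} (i) Integration by parts gives
\begin{equation}
\label{eq:static}
\int_0^\infty V_s(\theta)\frac{2r}{(r+\theta)^3}\,d\theta
=\sum_i\frac{q_i}{q_i+r}=\int_0^\infty re^{-rt}D_0(t)\,dt ,
\end{equation}
so (\ref{eq:lower}) is an equality for independent requests. In general,
the spectral measure $\nu$ takes over the role of the popularities.
(ii) The proof starts from the observation, used in \cite{JR09}, that every
document in $\R(t,t+s)\setminus\C_t$ causes a fault. The new step is to
average many different policies into one test function for the Dirichlet
principle (see \cite{AF02} for such principles).

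\medskip
\proof The equality in (\ref{eq:lower}) follows from Lemma~\ref{lem:D}. For
the inequality, fix $s,T>0$ and a document $i$, and drop the index $i$ from
$J$, $G$ and $\mu$. Let $\langle\cdot,\cdot\rangle$ be the inner product of
$L^2(\mu)$, and put $A\eqdef(I-G_s)/s$. This operator is bounded,
self-adjoint and nonnegative.

First, consider one policy. Let $U$ be uniform on $[0,T]$ and independent
of everything else, and set $y(j)\eqdef\Pr[i\notin\C_U\mid J_U=j]$. Since
$J_U$ has law $\mu$,
\[
\langle y,g\rangle=\frac1T\int_0^T\expect\big[1[i\notin\C_t]\,g(J_t)\big]dt .
\]
With $F_i(t)$ the number of faults on $i$ in $(0,t]$, define
\[
p\eqdef\frac{\expect F_i(T+s)+1}{T},\qquad
h\eqdef\langle1,1-y\rangle=\frac1T\int_0^T\Pr[i\in\C_t]\,dt .
\]
We claim that
\begin{equation}
\label{eq:key}
\langle y,Ag\rangle\le p\qquad\text{whenever }0\le g\le1 .
\end{equation}
By (\ref{eq:demand}), a document that is absent at $t$ and not requested in
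$(t,t+s]$ is absent at $t+s$. Hence (\ref{eq:model}) gives, for
$0\le g\le1$,
\[
\langle y,G_sg\rangle
\le\frac1T\int_0^T\expect\big[1[i\notin\C_{t+s}]\,g(J_{t+s})\big]dt
\le\langle y,g\rangle+\frac sT .
\]
Applied to $1-g$, this says that $\langle y,A(1-g)\rangle\ge-1/T$. Also,
\[
\langle y,A1\rangle
=\frac1{sT}\int_0^T\Pr[i\in\R(t,t+s)\setminus\C_t]\,dt
\le\frac1{sT}\int_0^T\expect[F_i(t+s)-F_i(t)]\,dt
\le\frac{\expect F_i(T+s)}{T}.
\]
Subtracting these two bounds proves (\ref{eq:key}).

Next, take arbitrary policies $\pi_1,\dots,\pi_M$, with corresponding
quantities $y_k,p_k,h_k$. Because $A$ is self-adjoint, (\ref{eq:key})
applies to either argument of $\langle y_k,Ay_l\rangle$. Therefore
\[
\langle y_k,Ay_l\rangle\le p_{\min(k,l)},\qquad
\langle1-y_k,1-y_l\rangle\le h_{\max(k,l)} ,
\]
where the second bound uses only $0\le y_k,y_l\le1$. Put
$u_k\eqdef(k-\frac12)/M$. There are $2M(1-u_k)$ ordered pairs of indices
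with minimum $k$, and $2Mu_k$ with maximum $k$. Thus
$f\eqdef M^{-1}\sum_ky_k$ satisfies
\begin{equation}
\label{eq:energy}
\langle f,Af\rangle+r\|1-f\|^2
\le\frac2M\sum_{k=1}^M\big[(1-u_k)p_k+ru_kh_k\big].
\end{equation}
Over all $f\in L^2(\mu)$, the left side is minimized by $f=r(r+A)^{-1}1$.
The minimum is
\[
\langle1,rA(r+A)^{-1}1\rangle=\int\frac{rz_s}{r+z_s}\,\nu_i(dz),
\qquad z_s\eqdef\frac{1-e^{-zs}}{s}.
\]

Now sum (\ref{eq:energy}) over a finite set of documents and let
$T\to\infty$. The upper limits of the sums of $p_k$ and of $h_k$ are at
most $P(\pi_k)$ and $S(\pi_k)$. Then let the set increase to all documents,
and let $s\downarrow0$, so that $z_s\uparrow z$. Monotone convergence gives
\[
\int\frac{rz}{r+z}\,\nu(dz)\le\frac2M\sum_{k=1}^M(1-u_k)
\left[P(\pi_k)+\frac{ru_k}{1-u_k}S(\pi_k)\right].
\]
Take the infimum over each $\pi_k$ separately, and let $M\to\infty$. Since
$V$ is bounded and monotone, the Riemann sums converge to
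\[
2\int_0^1(1-u)V\left(\frac{ru}{1-u}\right)du
=\int_0^\infty V(\theta)\frac{2r^2}{(r+\theta)^3}\,d\theta .
\]
Division by $r$ finishes the proof. \qed

The following theorem is our main result.

\begin{theorem}
\label{th:main}
Let the requests be reversibly modulated, with arbitrary popularities. Let
$X$ be exponentially distributed with mean $n>0$.

(i) The working-set rule satisfies
\begin{equation}
\label{eq:ws}
\expect\left[\frac{\Plow(X)}{\Pws(X)}\right]\ge e^{-\gamma}.
\end{equation}

(ii) If the documents form independent groups of size at most $b$, then for
every $0<\delta\le1$,
\begin{equation}
\label{eq:lru}
\expect\left[\frac{P^*(X)+\delta}{\Plru(X)+\delta}\right]\ge e^{-\gamma}
-4\left(\frac{b\log^2(1+1/\delta)}{n}\right)^{1/4}.
\end{equation}
If, in addition, $\log\Plru(x)=o(\sqrt x)$ as $x\to\infty$, then
\begin{equation}
\label{eq:lrulim}
\liminf_{n\to\infty}\expect\left[\frac{P^*(X)}{\Plru(X)}\right]\ge e^{-\gamma}.
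\end{equation}

(iii) In none of these bounds can $e^{-\gamma}$ be replaced by a larger
constant, even for independent requests.
\end{theorem}

\noindent{\bf Remarks:} (i) The ratios above lie in $[0,1]$, so the bounds
cannot be due to a few favorable sizes. In other words, the harmonic mean
of $\Pws/\Plow$ is at most $e^\gamma$. (ii) The bound (\ref{eq:lrulim})
implies $\liminf_{x\to\infty}\Plru(x)/P^*(x)\le e^{\gamma}$. In particular,
if this ratio converges, its limit is at most $e^\gamma$. (iii) The error
in (\ref{eq:lru}) depends on the request process only through $b$. The
bound therefore applies when the catalog, the popularities and the
correlation times change with $n$, as for finite catalogs with Zipf
exponent below one. If $\delta$ is any fixed negative power of $n$, the
error vanishes for groups of size $b=o(n/\log^2n)$.

\medskip
\proof (i) We first show that, for every $\kappa\ge0$,
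\begin{equation}
\label{eq:kappa}
\int_0^\infty\Plow(D(t))e^{-\kappa t}dt\ge
e^{-\gamma}\int_0^\infty D'(t)e^{-\kappa t}dt .
\end{equation}
By monotone convergence we may assume $\kappa>0$. Choose the prices
\[
\theta(t)\eqdef\frac{a}{e^{\kappa t}-1},\qquad a\eqdef e^{-\gamma}\kappa,
\]
so that $e^{-\kappa t}=\theta(t)/(\theta(t)+a)$. A change of variables and
Theorem~\ref{th:lower} give
\begin{align}
\kappa\int_0^\infty V(\theta(t))e^{-\kappa t}dt
&=a\int_0^\infty\frac{V(\theta)}{(\theta+a)^2}\,d\theta
=a\int_a^\infty\frac{dr}{r}\int_0^\infty
V(\theta)\frac{2r}{(r+\theta)^3}\,d\theta\nonumber\\
&\ge a\int\nu(dz)\int_a^\infty\frac{z\,dr}{r(r+z)}
=a\int\log\left(1+\frac za\right)\nu(dz).\label{eq:one}
\end{align}
On the other hand, integration by parts and Lemma~\ref{lem:psi} give
\begin{align}
\kappa\int_0^\infty\big[\theta(t)D(t)+e^{-\gamma}D'(t)\big]e^{-\kappa t}dt
&=\kappa\int_0^\infty(\theta(t)+a)e^{-\kappa t}D(t)\,dt
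=\kappa\int_0^\infty\theta(t)D(t)\,dt\nonumber\\
&=a\int\nu(dz)\int_0^\infty\frac{1-e^{-zu/\kappa}}{e^u-1}\,du\nonumber\\
&\le a\int\log\left(1+\frac za\right)\nu(dz).\label{eq:two}
\end{align}
The last expression is at most $\int z\,\nu(dz)=1$. By (\ref{eq:dual}),
$\Plow(D(t))\ge V(\theta(t))-\theta(t)D(t)$. Hence (\ref{eq:one}) and
(\ref{eq:two}) imply (\ref{eq:kappa}).

Now average (\ref{eq:kappa}) over the random variable $\kappa$ of
Lemma~\ref{lem:D}(ii). This replaces $e^{-\kappa t}$ by $e^{-D(t)/n}$.
Substituting $x=D(t)$, for which $dx=\Pws(x)dt$, we obtain
\[
\int_0^{D(\infty)}\frac{\Plow(x)}{\Pws(x)}e^{-x/n}dx\ge
e^{-\gamma}\int_0^{D(\infty)}e^{-x/n}dx .
\]
For $x\ge D(\infty)$ the ratio equals $1$, and (\ref{eq:ws}) follows.

(ii) Put $L\eqdef\log(1+1/\delta)\ge\log2$. If $b>n$, the right side of
(\ref{eq:lru}) is negative, so assume $b\le n$. The function
$g(x)\eqdef\log(\Pws(x)+\delta)$ is continuous and nonincreasing, and its
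total decrease is at most $L$. For $\lambda>0$, let
\[
B\eqdef\{x:\ g(x-v)-g(x)>\lambda v\text{ for some }v>0\}.
\]
This is the open set on which $g(x)+\lambda x$ lies below its running
maximum. Its components are bounded intervals, and $g(x)+\lambda x$ takes
equal values at the two ends of each (Riesz's rising sun lemma). Thus $B$
has Lebesgue measure at most $L/\lambda$, and
$\Pr[X\in B]\le L/(\lambda n)$.

Let $x>0$ lie outside $B$, and put $w\eqdef\lambda\sqrt{bx}$. If $w<1$,
then Lemma~\ref{lem:lru} and $\sqrt{2\xi}\le\xi+\frac12$ give
\[
\frac{\Plru(x)+\delta}{\Pws(x)+\delta}
\le e^{\lambda b}\,\expect e^{w\sqrt{2\xi}}
\le\frac{e^{\lambda b+w/2}}{1-w}.
\]
So the reciprocal of the left side is at least $1-\lambda b-3w/2$. This is
trivially true for $w\ge1$ as well. Since $\Plow\le P^*$ and
$\Plow\le\Pws$, it follows that
\[
\frac{P^*(x)+\delta}{\Plru(x)+\delta}\ge\frac{\Plow(x)}{\Pws(x)}
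-\lambda b-\frac32\lambda\sqrt{bx}-1[x\in B]\qquad\text{for all }x>0 .
\]
Take expectations and use (\ref{eq:ws}), $\expect\sqrt X\le\sqrt n$ and
$b\le\sqrt{bn}$. The left side of (\ref{eq:lru}) is then at least
\[
e^{-\gamma}-\frac52\lambda\sqrt{bn}-\frac{L}{\lambda n}.
\]
The best $\lambda$ makes the loss equal to $\sqrt{10}\,(bL^2/n)^{1/4}$,
which proves (\ref{eq:lru}).

For (\ref{eq:lrulim}), fix $0<\epsilon<1$ and take
$\delta=\epsilon\Plru(n/\epsilon)$. Then $L=o(\sqrt n)$, so the error in
(\ref{eq:lru}) tends to zero. Since $\Plru$ is nonincreasing, removing
$\delta$ lowers the ratio by at most $\epsilon$ when $X\le n/\epsilon$. The
lower limit in (\ref{eq:lrulim}) is therefore at least
$e^{-\gamma}-\epsilon-e^{-1/\epsilon}$. Let $\epsilon\to0$.

(iii) Let $q_i\sim c/i^\alpha$ and $\beta\eqdef1/\alpha$. Comparing sums
with integrals gives
\begin{equation}
\label{eq:zipf}
D_0(t)\sim\Gamma(1-\beta)(ct)^\beta,\qquad
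D_0'(t)\sim\frac{\beta D_0(t)}{t},\qquad
P_s(x)\sim\frac{cx^{1-\alpha}}{\alpha-1}.
\end{equation}
For independent requests this yields $\Pws\sim K(\alpha)P_s$, while
$\Plru\sim K(\alpha)P_s$ by \cite{J99}. Recall that
$\Plow\le P^*\le P_s$, and take $\delta=n^{-\alpha}$ in (\ref{eq:lru}).
Then all three expectations have upper limit at most $1/K(\alpha)$ as
$n\to\infty$. Finally, $K(\alpha)\to e^\gamma$ as $\alpha\to\infty$. \qed

\section{Further consequences and concluding remarks}
\label{sec:concl}

When the fault probabilities follow power laws, no averaging is needed. The
next theorem shows that, for each exponent, the ratio (\ref{eq:K}) found
for independent requests is the largest possible. We use standard facts on
regular variation from \cite{BGT87}.

\begin{theorem}
\label{th:rv}
Let the requests be reversibly modulated. Let $Q=\Pws$, or let $Q=\Plru$
and assume that the documents form independent groups of bounded size. Let
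$P$ be a function with $P\ge\Plow$, for example $P^*$ or the fault
probability of any family of online policies of size $x$. If $P$ and $Q$
are regularly varying at infinity with index $1-\alpha<0$, then
\[
\limsup_{x\to\infty}\frac{Q(x)}{P(x)}\le K(\alpha)<e^\gamma .
\]
\end{theorem}

\proof In both cases $\Pws\gtrsim Q$. Indeed, for LRU and any $\epsilon>0$,
Lemma~\ref{lem:lru} shows that $\Plru((1+\epsilon)x)$ exceeds $\Pws(x)$ by
at most a term that is exponentially small in $x$.

Put $\beta=1/\alpha$ and $r=r(x)\eqdef\alpha Q(x)/x$. By Karamata's
theorem, for every $u>0$,
\[
D^{-1}(ux)=\int_0^{ux}\frac{dy}{\Pws(y)}\lesssim\frac{u^\alpha}{r}
\qquad\text{as }x\to\infty .
\]
Hence $D(v/r)\gtrsim v^\beta x$ for every $v>0$. Theorem~\ref{th:lower} and
Fatou's lemma now give
\begin{equation}
\label{eq:rv}
\int_0^\infty\frac{V(rv)}{rx}\,\frac{2\,dv}{(1+v)^3}
\ge\int_0^\infty e^{-v}\frac{D(v/r)}{x}\,dv\gtrsim\Gamma(1+\beta).
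\end{equation}
Suppose that $P(x)/Q(x)\to\rho<\infty$ along a sequence $x\to\infty$. Along
this sequence, (\ref{eq:dual}) gives, for every $u>0$,
\[
\frac{V(rv)}{rx}\le\frac{P(ux)}{\alpha Q(x)}+uv
\longrightarrow\frac{\rho u^{1-\alpha}}{\alpha}+uv .
\]
The infimum of the limit over $u$ is
$\rho^\beta(1-\beta)^{\beta-1}v^{1-\beta}$. The choice $u=1$ provides an
integrable majorant, so we may take the upper limit under the first
integral in (\ref{eq:rv}). Since
$\int_0^\infty2v^{1-\beta}(1+v)^{-3}dv=\Gamma(2-\beta)\Gamma(1+\beta)$, we
obtain
\[
1\le\rho^\beta(1-\beta)^{\beta-1}\Gamma(2-\beta)=(\rho K(\alpha))^\beta .
\]
Thus $\rho\ge1/K(\alpha)$, as required. \qed

The insensitivity of LRU \cite{JR04} and the optimality of the static rule
\cite{JR09} were established by separate arguments. Under reversible
modulation, their mean-size versions turn out to be equivalent.

\begin{theorem}
\label{th:iff}
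Let the requests be reversibly modulated, with $q_i\sim c/i^\alpha$, $c>0$,
$\alpha>1$. The following are equivalent:

(a) $\Plow(x)\sim P_s(x)$ as $x\to\infty$;

(b) $D(t)\sim D_0(t)$ as $t\to\infty$;

(c) $\Pws(x)\sim K(\alpha)P_s(x)$ as $x\to\infty$.

\noindent Each of them implies $P^*(x)\sim P_s(x)$.
\end{theorem}

\proof The last claim follows from (a), since $\Plow\le P^*\le P_s$. By
(\ref{eq:zipf}) and the monotone density theorem, (b) implies (c). The
converse follows from $D^{-1}(x)=\int_0^xdy/\Pws(y)$. For the rest, put
$\beta=1/\alpha$, and note that
$V_s(\theta)\sim c^\beta\theta^{1-\beta}/(1-\beta)$ as $\theta\to0$.

Assume (b). Subtracting (\ref{eq:lower}) from (\ref{eq:static}), we get, as
$r\to0$,
\[
\int_0^\infty\big[V_s(rv)-V(rv)\big]\frac{2\,dv}{(1+v)^3}
\le r\int_0^\infty re^{-rt}\big[D_0(t)-D(t)\big]dt=o(r^{1-\beta}).
\]
The bracket on the left is nonnegative. For $1-\epsilon\le v\le1$ it is at
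least $V_s((1-\epsilon)r)-V(r)$. Hence
$V(r)\gtrsim V_s((1-\epsilon)r)$ for every $0<\epsilon<1$, and so
$V\sim V_s$ at zero. For integer $x$ we have
$V_s(q_x)=xq_x+P_s(x)=O(P_s(x))$. Therefore
$\Plow(x)\ge V(q_x)-xq_x\sim P_s(x)$, and (a) follows by monotonicity.

Assume (a). Since $P_s(x)+\theta x\ge V_s(\theta)$ and $\Plow$ is positive,
(\ref{eq:dual}) gives $V\sim V_s$ at zero. Define
\[
\eta_i\eqdef\sup_{t\ge0}\left\{1-d_i(t)-\frac{d_i'(t)}{q_i}\right\}\in[0,1].
\]
Fix $0<\epsilon<1$, and let
$I_\theta\eqdef\{i:\theta<q_i\le(1+\epsilon)\theta\}$. Modify the static
policy that stores $\{i:q_i>\theta\}$ by keeping each $i\in I_\theta$ only
for a time $t_i$ after each of its requests. The contribution of $i$ to
$P(\pi)+\theta S(\pi)$ changes from $\theta$ to
\[
d_i'(t_i)+\theta d_i(t_i)\le d_i'(t_i)+q_id_i(t_i).
\]
The infimum of the right side over $t_i$ is
$q_i(1-\eta_i)\le\theta(1+\epsilon-\eta_i)$. Consequently,
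\[
\sum_{i\in I_\theta}(\eta_i-\epsilon)\le
\frac{V_s(\theta)-V(\theta)}{\theta}=o(\theta^{-\beta})=o(|I_\theta|).
\]
The sets $I_\theta$ with $\theta=(1+\epsilon)^{-j}$, $j\ge1$, partition the
documents into consecutive intervals, and the ratio of successive endpoints
tends to $(1+\epsilon)^\beta<2$. As $\epsilon$ is arbitrary,
$\sum_{i\le m}\eta_i=o(m)$.

Finally, $d_i'\ge q_i(1-\eta_i-d_i)$ and $d_i(0)=0$ imply
$d_i(t)\ge(1-\eta_i)(1-e^{-q_it})$. Thus
\[
0\le D_0(t)-D(t)\le\sum_i\eta_i(1-e^{-q_it})=o(D_0(t)).
\]
The last step follows by summation by parts, because the weights
$1-e^{-q_it}$ are at most one, are nonincreasing in $i$, and have sum
$D_0(t)\to\infty$. This proves (b). \qed

We next examine the assumptions of Theorem~\ref{th:main}. In the examples
the total request rate need not be one, since rescaling time does not
affect the ratios.

\medskip\noindent{\it Averaging over sizes.} Take independent requests,
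with $N$ documents of rate $1/N$ and $\lfloor\zeta N\rfloor$ documents of
rate $\epsilon/N$, $\epsilon<1$. Put
\[
u(t)\eqdef1-e^{-t}+\zeta(1-e^{-\epsilon t}),\qquad
\phi(u)\eqdef(1-u)^++\epsilon(1+\zeta-u)^+ .
\]
The static fault rate at an integer size $uN$ is at most $\phi(u)$. As
$N\to\infty$, the fault rates of the working-set rule and of LRU at size
$u(t)N$ tend to $u'(t)\ge e^{-t}$; for LRU this is the law of large numbers
(cf.\ \cite{F77}). Choose $t$ with $u(t)=1$, and let $\epsilon\to0$. Then
$t\to\infty$ and $e^{-t}\sim\zeta\epsilon t=t\phi(1)$. So the efficiency at
a single size can be arbitrarily small.

\medskip\noindent{\it Independence of the groups, for LRU.} In the same
example, let $N$ be a modulating state that is drawn once, with probability
proportional to $N^{-p-1}$, and never changes. This is a (non-ergodic)
reversible modulation, common to all documents. Summing over $N$, with
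Fatou's lemma for LRU, shows that $\liminf x^p\Plru(x)>0$ and
\[
\limsup_{x\to\infty}\frac{P^*(x)}{\Plru(x)}\le
\frac{\int_0^\infty u^{p-1}\phi(u)\,du}{\int_0^\infty u(t)^{p-1}e^{-2t}dt}.
\]
Fix $a>0$, take $\zeta=a/p$ and $\epsilon=e^{-a}$, and let $p\to\infty$.
The numerator equals $[1+\epsilon(1+\zeta)^{p+1}]/(p(p+1))\sim2/p^2$. After
the substitution $e^{-t}=w/p$, Fatou's lemma shows that the denominator is
$\gtrsim p^{-2}\int_0^\infty we^{a-w}dw=e^a/p^2$. Since $a$ is arbitrary,
no positive constant works in (\ref{eq:lrulim}) under unrestricted
dependence between documents. The bound (\ref{eq:ws}) still holds there.

\medskip\noindent{\it Reversibility.} For any stationary requests, $D$ is
concave and $\Pws(D(t))=D'(t)$ for almost every $t$. Counting the documents
in $\R(t,t+s)\setminus\C_t$ gives $\Plow(x)\ge(D(s)-x)/s$. With $x=D(t)$
and $s=et$, we obtain, whenever $D(T)<D(\infty)$,
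\[
\int_0^{D(T)}\frac{\Plow(x)}{\Pws(x)}\,dx
\ge\int_0^T\frac{D(et)-D(t)}{et}\,dt
=\frac1e\int_T^{eT}\frac{D(t)}{t}\,dt\ge\frac{D(T)}{e}.
\]
As the exponential density is decreasing, (\ref{eq:ws}) always holds with
$1/e$ in place of $e^{-\gamma}$. This weaker constant is sharp. Let
$q_i\sim c/i^\alpha$, and request document $i$ with period $1/q_i$ and an
independent uniform phase. If $j$ documents have $q_it\ge1$, then the timer
$t$ has fault probability $P_s(j)$ and mean size
$\sum_i\min(1,q_it)\sim j\alpha/(\alpha-1)$. Hence
$\Pws/P_s\to(\alpha/(\alpha-1))^{\alpha-1}$, which tends to $e$ as
$\alpha\to\infty$. Reversible modulation thus improves the universal factor
from exactly $e$ to exactly $e^\gamma$.

For the fixed finite-state semi-Markov modulation of \cite{JR09}, with
infinitely many documents, the working-set bound survives asymptotically
even without reversibility. There $D\le D_0$ by Jensen's inequality, and
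$P_s(x)e^{-x/n}$ is nonincreasing. So (\ref{eq:ws}), applied to independent
requests, gives
\[
\expect\left[\frac{P_s(X)}{\Pws(X)}\right]
=\frac1n\int_0^\infty P_s(D(t))e^{-D(t)/n}dt
\ge\frac1n\int_0^\infty P_s(D_0(t))e^{-D_0(t)/n}dt\ge e^{-\gamma}
\]
for all popularities. By Theorem~1 of \cite{JR09}, $P_s(x)$ is
asymptotically the optimal fault probability in that model.

\medskip
In summary, under reversible modulation the number $1.78$ is the exact
worst case, in the harmonic mean over sizes, of the price that the
working-set rule pays for ignoring the request law. We do not know whether
Theorem~\ref{th:rv} holds for LRU without independence between documents
when $\alpha\le2$. The second example above rules this out only for large
$\alpha$.

\section{Proofs of Lemmas \ref{lem:D}--\ref{lem:psi}}
\label{sec:proofs}

\noindent{\bf Proof of Lemma \ref{lem:D}:} Taking $g=1$ in
(\ref{eq:model}) gives
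$1-d_i(t)=\langle1,G^{(i)}_t1\rangle=\int e^{-zt}\nu_i(dz)$. Let $\Pr^0_i$
be the Palm probability of the requests for $i$, and let $Y$ be the time
since the previous such request. The Palm inversion formula (Chapter~1 of
\cite{BB02}) states that $d_i(t)=q_i\int_0^t\Pr_i^0[Y>u]\,du$. Taking right
derivatives, we obtain
\begin{equation}
\label{eq:palm}
d_i'(t)=\int ze^{-zt}\nu_i(dz)=q_i\Pr^0_i[Y>t],\qquad t>0.
\end{equation}
In particular, the law of $Y$ has no atoms. Letting $t\downarrow0$ shows
that $\nu_i$ has mean $q_i$. Hence $\int z\,\nu(dz)=1$, and the properties
of $D'(t)=\int ze^{-zt}\nu(dz)$ follow by dominated convergence. Jensen's
inequality gives $d_i(t)\le1-e^{-q_it}$.

For (ii), let $\kappa$ be the sum of the points of a Poisson process on
$(0,\infty)$ with intensity measure $\nu/n$. Its mean is $1/n$, and its
Laplace transform is
$\exp\{-n^{-1}\int(1-e^{-zt})\nu(dz)\}=e^{-D(t)/n}$. \qed

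\noindent{\bf Proof of Lemma \ref{lem:lru}:} Put
$k\eqdef\lfloor x\rfloor-b+1$, so that $x-b<k\le x$. If $k\le0$, the right
side of the claimed inequality equals one. Assume $k\ge1$, and let
\[
\sigma\eqdef\inf\{t>0:|\R(-t,0)|\ge k\}.
\]
Define $\sigma_i\ge\sigma$ in the same way, ignoring the documents in the
group of $i$.

A request for $i$ is an LRU fault only if at least $\lfloor x\rfloor$ other
documents have been requested since the previous request for $i$. At most
$b-1$ of them belong to the group of $i$. So a fault at time $0$ requires
$Y\ge\sigma_i$. Under $\Pr^0_i$, the other groups keep their stationary law
and are independent of $Y$. By (\ref{eq:palm}), the rate of faults on $i$
is at most $\expect d_i'(\sigma_i)\le\expect d_i'(\sigma)$. Summing over
$i$ gives
\[
\Plru(x)\le\expect D'(\sigma)=\expect\Pws(Z),
\]
where $Z\eqdef D(\sigma)$ if $\sigma<\infty$, and $Z\eqdef\infty$
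otherwise.

The variable $|\R(-t,0)|$ is a sum of independent contributions of the
groups, each with values in $[0,b]$. Its mean is $D(t)$, and its variance
is at most $bD(t)$. If $v>0$ and $D(t)<k-v$, Bernstein's inequality gives
\[
\Pr[|\R(-t,0)|\ge k]\le
\exp\left\{-\frac{(k-D(t))^2}{2b\,[D(t)+(k-D(t))/3]}\right\}
\le e^{-v^2/(2bx)} .
\]
These events increase with $t$, and their union over all $t$ with
$D(t)<k-v$ contains $\{Z<k-v\}$. Hence
\[
\Pr[k-Z>v]\le e^{-v^2/(2bx)}=\Pr[\sqrt{2bx\xi}>v].
\]
Thus $Z$ stochastically dominates $x-b-\sqrt{2bx\xi}$. The lemma follows
because $\Pws$ is nonincreasing. \qed

\noindent{\bf Proof of Lemma \ref{lem:psi}:} We include the standard
argument for completeness. The integral equals $\psi(1+w)+\gamma$, where
$\psi=\Gamma'/\Gamma$. Let $\chi\eqdef(\psi')^2+\psi''$. The recurrence
$\psi'(x+1)=\psi'(x)-x^{-2}$ gives
\[
\chi(x)-\chi(x+1)=\frac2{x^2}\left(\psi'(x)-\frac1x-\frac1{2x^2}\right),
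\qquad x>0 .
\]
This is positive, because $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}$ and the
trapezoidal rule overestimates the integral of a convex function. As
$\chi(\infty)=0$, we get $\chi>0$. Therefore $e^{\psi}$ is convex. Its
derivative $\psi'e^\psi$ tends to $1$ at infinity, and so never exceeds
$1$. Since $\psi(1)=-\gamma$, it follows that
$e^{\psi(1+w)}\le e^{-\gamma}+w$, which is the claim. \qed

\end{document}
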